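\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\topr}{\stackrel{p}{\longrightarrow}}
\newcommand{\Xb}{\overline{X}}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the limit laws for the ratio of the random sum of squares to the square of the random sum}

\bigskip
{\bf Claude. Autonomous unpublished manuscript}
\end{center}

\bigskip

\noindent\textbf{Abstract:} Consider independent and identically distributed positive random variables that either are of Pareto-type with index $\alpha\in(0,4)$ or have a finite fourth moment. Let $T_{N(t)}$ be the sum of the squares of the first $N(t)$ of them, divided by the square of their sum. Here $N(t)$ is independent of the variables, and $N(t)/t$ converges in distribution to a positive limit. We give a short, self-contained proof of the six limit theorems of Ladoucette and Teugels for $T_{N(t)}$. One elementary lemma on truncated means takes the place of the theory of regular variation and of stable domains of attraction.

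Three points in the 2005 preprint are false as printed, and we prove corrected forms. Two joint Laplace transforms lack a term, and the centering must be truncated when $\alpha=2$ and the variance is finite.

\section{Introduction}

Take independent copies $X_1,X_2,\ldots$ of a positive random variable $X$ with distribution function $F$, and a counting process $\{N(t);\,t\geq0\}$ independent of them. We study
\[
T_{N(t)}:=\frac{S_2}{S_1^2},\qquad\text{where}\quad S_k:=\sum_{i=1}^{N(t)}X_i^k,
\]
with the value $0$ when $N(t)=0$. Write $\mu_k:=\E X^k$. The variable $X$ is of \emph{Pareto-type} with index $\alpha>0$ if $1-F(x)\sim x^{-\alpha}\ell(x)$ as $x\to\infty$, with $\ell$ slowly varying. The counting process \emph{$\mathcal D$-averages in time} if
\begin{equation}\label{avg}
\frac{N(t)}{t}\tod\Lambda\quad\text{as }t\to\infty,\qquad \PP[0<\Lambda<\infty]=1.
\end{equation}

The main result of Ladoucette and Teugels~\cite{LT} is a list of six limit theorems for $T_{N(t)}$, covering $\alpha\in(0,4)$ and $\mu_4<\infty$. It extends work of Albrecher and Teugels~\cite{AT} on samples of non-random size; see also~\cite{ALT}. In~\cite{LT}, the first four theorems come from separate computations of Laplace transforms, with Potter's bounds, the uniform convergence theorem and de Bruijn conjugates. The fifth uses the stable central limit theorem and a conditioning argument, and assumes that~\eqref{avg} holds in probability. The sixth uses the bivariate central limit theorem and the delta method.

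The simplest later treatment known to us is that of Omey~\cite{O}, for non-random sample size; see also Omey and Van Gulck~\cite{OV}. It quotes the description of univariate stable domains of attraction and a bivariate criterion from Resnick and Greenwood~\cite{RG}. To reach random sample sizes by that route, one must add a transfer theorem such as those of Gnedenko and Fahim~\cite{GF} or Kern~\cite{K}. Joint limits of sums and sums of squares were studied earlier by Logan et al.~\cite{LMRS} and, through order statistics, by LePage et al.~\cite{LWZ}.

The proof below uses none of these results. It needs only the definition of slow variation and the basic facts on weak convergence. The idea is to follow the \emph{truncated mean} $x\mapsto t\,\E\min(Z_t,x)$ of a rescaled summand $Z_t$. This is the distribution function of a measure, and once it converges, so do all the transforms we need. When the limiting measure has a density, we obtain a stable law. When it is an atom at zero, we obtain a law of large numbers. Taking for $Z_t$ a multiple of $X$, $X^2$ or $X^4$ covers every $\alpha\in(0,4)$, including the boundary values $1$ and $2$. The random index costs one inequality, and the norming functions are never evaluated at $N(t)$. For this reason~\eqref{avg} suffices in the fifth theorem too.

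The ingredients have classical sources. Lemma~\ref{index} is a form of the theorem in~\cite{GF}, and a real-valued version is implicit in~\cite{LT}. Lemma~\ref{trunc} is a one-sided variant of Feller's method of truncated moments~\cite[Chapter XVII]{F}; the integrated tail also appears in Cases 2 and 4 of~\cite{LT}. Lemma~\ref{tail} is the monotone case of Karamata's theorem, proved in the spirit of~\cite[Section VIII.9]{F}. Our contribution is to reduce all six theorems to these three statements, each of which is proved here in a few lines.

Theorems 1--6 are numbered as in the arXiv version of~\cite{LT} and contain everything asserted in the six theorems there, with two exceptions. (We make no claim about the journal version.)
\begin{itemize}
\item Formulas (12) and (14) of~\cite{LT} give joint Laplace transforms in $(r,s)$ that do not depend on $s$. This is impossible, because $\Lambda>0$. The correct transform is~\eqref{UL} below.
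\item Theorem 5 of~\cite{LT} includes the case $\alpha=2$, $\mu_2<\infty$. We show that its left-hand side then tends to $-\infty$ in probability, and we find the limit law under a truncated centering. For non-random sample size, this centering appears in~\cite[Theorem 4(iii)]{O}.
\end{itemize}

Section~\ref{prelim} contains the lemmas and Section~\ref{main} the six theorems. Section~\ref{appl} records what changes for the two risk measures studied in~\cite{LT}, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

We assume~\eqref{avg} throughout, and limits are taken as $t\to\infty$ unless stated otherwise. We write $N:=N(t)$, $\Xb:=S_1/N$ and $x\wedge y:=\min(x,y)$. Since $\PP[N=0]\to0$, we ignore the event $\{N=0\}$ in algebraic identities. In a joint limit, the coordinate arising from $N/t$ is again called $\Lambda$.

Besides Slutsky's theorem and the continuous mapping theorem, we use two textbook facts (see~\cite{B,F}).
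\begin{itemize}
\item \emph{Continuity theorem.} If the characteristic functions of random vectors converge pointwise to a function continuous at the origin, then the vectors converge in distribution to a law with that transform. The same holds for Laplace transforms of nonnegative vectors.
\item \emph{Helly--Bray theorem.} If $H_t,H$ are distribution functions of finite measures on $[0,A]$ and $H_t\to H$ on $(0,A]$, then $\int f\,dH_t\to\int f\,dH$ for every bounded measurable $f$ that is continuous $dH$-almost everywhere.
\end{itemize}

For $X$ of Pareto-type, $a_t$ and $a'_t$ denote any functions tending to infinity such that
\begin{equation}\label{norm}
t\,a_t^{-\alpha}\ell(a_t)\to1,\qquad t\,(a'_t)^{-\alpha}\tilde\ell(a'_t)\to1,\qquad\text{where}\quad\tilde\ell(x):=\int_0^x\frac{\ell(u)}{u}\,du.
\end{equation}
We need $a'_t$ only when $\mu_\alpha=\infty$. As in~\cite{LT}, $\ell$ is understood to be chosen so that $\tilde\ell$ is finite.

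The first lemma reduces a random sum to a single summand.

\begin{lemma}\label{index}
Let $f_t$ be measurable complex functions with $\operatorname{Re}f_t\geq0$ and $t\,\E\{1-e^{-f_t(X)}\}\to\psi\in\mathbb C$. Then, for $\operatorname{Re}z\geq0$,
\[
\E\exp\Big(-z\frac Nt-\sum_{i=1}^Nf_t(X_i)\Big)\to\E\, e^{-(z+\psi)\Lambda}.
\]
\end{lemma}

\begin{proof}
Note that $\operatorname{Re}\psi\geq0$. So $v_t:=\E e^{-f_t(X)}$ and $w_t:=e^{-\psi/t}$ lie in the closed unit disc, and $t|v_t-w_t|\to0$. Hence $|v_t^N-w_t^N|\leq2\wedge(N|v_t-w_t|)$ tends to $0$ in probability, and therefore in mean. By independence, the left-hand side equals $\E\{e^{-zN/t}v_t^N\}=\E e^{-(z+\psi)N/t}+o(1)$. Now apply~\eqref{avg}.
\end{proof}

The second lemma computes $\psi$ from truncated means. A \emph{test function} is a bounded continuous $g:[0,\infty)\to\mathbb C$ with $g(0)=0$ whose derivative exists and is continuous on $[0,\infty)$, apart from finitely many jumps in $(0,\infty)$.

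\begin{lemma}\label{trunc}
Let $Z_t\geq0$ be random variables, put $H_t(x):=t\,\E(Z_t\wedge x)$, and let $g$ be a test function.
\begin{itemize}
\item[$(a)$] If $0<\beta<1$ and $H_t(x)\to x^{1-\beta}/(1-\beta)$ for all $x>0$, then
\[
t\,\E g(Z_t)\to\int_0^\infty g'(x)\,x^{-\beta}\,dx=\int_0^\infty g(x)\,\beta x^{-\beta-1}\,dx,
\]
where the first integral may be improper at infinity.
\item[$(b)$] If $H_t(x)\to C<\infty$ for all $x>0$, then $t\,\E g(Z_t)\to C\,g'(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H$ be the limit of $H_t$. The measure $dH$ is $x^{-\beta}dx$ in $(a)$, and an atom of mass $C$ at $0$ in $(b)$. Since $dH_t(x)=t\,\PP[Z_t>x]\,dx$, the theorems of Fubini and Helly--Bray give, for each $A>0$,
\[
t\,\E g(Z_t\wedge A)=\int_0^Ag'\,dH_t\to\int_{[0,A]}g'\,dH.
\]
The left-hand side differs from $t\,\E g(Z_t)$ by at most
\[
2\|g\|_\infty\,t\,\PP[Z_t>A]\leq2\|g\|_\infty\frac{H_t(A)}{A}\to2\|g\|_\infty\frac{H(A)}{A}.
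\]
Let $A\to\infty$, so that $H(A)/A\to0$. In $(a)$, integration by parts shows that the improper integral exists and has the second form.
\end{proof}

The third lemma checks these hypotheses for the powers of $X$.

\begin{lemma}\label{tail}
Let $X$ be of Pareto-type with index $\alpha$, let $k>0$ and put $\beta:=\alpha/k$.
\begin{itemize}
\item[$(a)$] If $k>\alpha$, then $\mu_k=\infty$, and $Z_t=(X/a_t)^k$ satisfies the hypothesis of Lemma~\ref{trunc}$(a)$.
\item[$(b)$] If $k=\alpha$ and $\mu_k=\infty$, then $\tilde\ell$ is slowly varying, and $Z_t=(X/a'_t)^k$ satisfies the hypothesis of Lemma~\ref{trunc}$(b)$ with $C=k$.
\item[$(c)$] If $k<\alpha$, then $\mu_k<\infty$ and $t\,\E\big((X/a_t)^k-1\big)^+\to1/(\beta-1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $G(y):=\PP[X^k>y]$, and put
\[
I(c):=\begin{cases}\phantom{-}\int_0^cG(y)\,dy=\E(X^k\wedge c)&\text{if }\mu_k=\infty,\\[2pt]-\int_c^\infty G(y)\,dy=-\E(X^k-c)^+&\text{if }\mu_k<\infty.\end{cases}
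\]
In either case, replacing the integrand by one that is asymptotically equivalent at infinity gives an equivalent integral as $c\to\infty$. Now $I(xc)$ is obtained by replacing $G(y)$ with $xG(xy)\sim x^{1-\beta}G(y)$. Hence
\begin{equation}\label{ratio}
I(xc)/I(c)\to x^{1-\beta}\quad\text{as }c\to\infty,\qquad x>0.
\end{equation}

In $(b)$, the same remark gives $I(x^k)=k\int_0^xu^{k-1}(1-F(u))\,du\sim k\,\tilde\ell(x)$. So $H_t(1)\to k$, and~\eqref{ratio} yields both claims.

In $(a)$ and $(c)$, put $c=a_t^k$, so that $tG(c)\to1$. As $G$ is monotone, bounded convergence gives
\[
\frac{tI(c)}{c}\Big(\frac{I(2c)}{I(c)}-1\Big)=\int_1^2tG(cy)\,dy\to\int_1^2y^{-\beta}\,dy=\frac{2^{1-\beta}-1}{1-\beta}.
\]
By~\eqref{ratio}, it follows that $tI(xc)/c\to x^{1-\beta}/(1-\beta)$ for all $x>0$. The sign of this limit shows that $\mu_k=\infty$ if $\beta<1$ and $\mu_k<\infty$ if $\beta>1$. The limit itself is then the assertion of $(a)$ and, for $x=1$, that of $(c)$.
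\end{proof}

We record three direct consequences that are used more than once.

\begin{lemma}\label{sums}
\begin{itemize}
\item[$(a)$] If $X$ is of Pareto-type with index $\alpha<2$, then $(S_2/a_t^2,\,N/t)\tod(U_\alpha,\Lambda)$, where
\begin{equation}\label{UL}
\E\,e^{-rU_\alpha-s\Lambda}=\E\,e^{-(r^{\alpha/2}\Gamma(1-\alpha/2)+s)\Lambda},\qquad r,s\geq0.
\end{equation}
\item[$(b)$] If $X$ is of Pareto-type with index $k$ and $\mu_k=\infty$, then $S_k/(a'_t)^k-kN/t\topr0$. For any $X$ with $\mu_k<\infty$, we have $S_k/N\topr\mu_k$.
\item[$(c)$] If $h$ is a real function with $\E h(X)=0$ and $\E h(X)^2=v<\infty$, then
\[
\Big(\frac1{\sqrt t}\sum_{i=1}^Nh(X_i),\,\frac Nt\Big)\tod\big(\sqrt\Lambda\;\mathrm N(0,v),\,\Lambda\big),
\]
where the normal variable $\mathrm N(0,v)$ is independent of $\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
In each part we compute $\psi$, and then apply Lemma~\ref{index} and the continuity theorem.

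$(a)$ For $Z_t=(X/a_t)^2$ and $g(x)=1-e^{-rx}$, Lemmas~\ref{trunc}$(a)$ and~\ref{tail}$(a)$ give $\psi=\int_0^\infty re^{-rx}x^{-\alpha/2}\,dx=r^{\alpha/2}\Gamma(1-\alpha/2)$. Take $z=s$.

$(b)$ Suppose that $Z_t=X^k/b_t$ satisfies the hypothesis of Lemma~\ref{trunc}$(b)$. For real $u$, the choice $g(x)=1-e^{iux}$ gives $\psi=-iuC$. With $z=iuC$, we see that the characteristic function of $S_k/b_t-CN/t$ tends to $1$. For the first claim use Lemma~\ref{tail}$(b)$. For the second take $b_t=t$, so that $H_t(x)=\E(X^k\wedge tx)\to\mu_k$, and divide by $N/t$.

$(c)$ The second-order Taylor expansion of the characteristic function of $h(X)$ gives $t\,\E\{1-e^{iuh(X)/\sqrt t}\}\to u^2v/2$. Take $z$ purely imaginary.
\end{proof}

\section{Convergence in Distribution for $T_{N(t)}$}\label{main}

In all six theorems, the counting process is only assumed to be independent of the $X_i$ and to satisfy~\eqref{avg}. The norming functions are those of~\eqref{norm}. We use Slutsky's theorem and the continuous mapping theorem without comment.

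\paragraph{Case 1: $\alpha\in(0,1)$.} Here both sums live on the scale of the largest observation.

\begin{theo}\label{t1}
If $X$ is of Pareto-type with index $\alpha\in(0,1)$, then $T_{N(t)}\tod U_\alpha/V_\alpha^2$, where, for $r,s\geq0$,
\[
\E\,e^{-rU_\alpha-sV_\alpha}=\E\,e^{-\delta_\alpha(r,s)\Lambda},\qquad\delta_\alpha(r,s):=\int_0^\infty(2rx+s)\,e^{-rx^2-sx}\,x^{-\alpha}\,dx.
\]
The marginal laws are given by $\delta_\alpha(r,0)=r^{\alpha/2}\Gamma(1-\alpha/2)$ and $\delta_\alpha(0,s)=s^\alpha\Gamma(1-\alpha)$.
\end{theo}

\begin{proof}
For $g(x)=1-e^{-rx^2-sx}$, Lemmas~\ref{trunc}$(a)$ and~\ref{tail}$(a)$ give $t\,\E g(X/a_t)\to\delta_\alpha(r,s)$. The second form of the limit in Lemma~\ref{trunc}$(a)$ shows that $\delta_\alpha$ is continuous, by dominated convergence. So Lemma~\ref{index} with $z=0$ yields $(S_2/a_t^2,\,S_1/a_t)\tod(U_\alpha,V_\alpha)$. The marginal formulas are gamma integrals. Letting $s\to\infty$ with $r=0$ shows that $\PP[V_\alpha=0]=0$, so we may pass to the ratio.
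\end{proof}

For $r>0$, the substitution $x=u/\sqrt r$ turns $\delta_\alpha$ into the expression printed in~\cite{LT}.

\paragraph{Case 2: $\alpha=1$, $\mu_1=\infty$.} From this case on, $S_1$ obeys a law of large numbers.

\begin{theo}\label{t2}
If $X$ is of Pareto-type with index $1$ and $\mu_1=\infty$, then, with $(U_1,\Lambda)$ as in~\eqref{UL},
\[
\Big(\frac{a'_t}{a_t}\Big)^2T_{N(t)}\tod\frac{U_1}{\Lambda^2}.
\]
\end{theo}

\begin{proof}
By Lemma~\ref{sums}$(a)$ and $(b)$, we have $(S_2/a_t^2,\,S_1/a'_t)\tod(U_1,\Lambda)$.
\end{proof}

\paragraph{Case 3: $\alpha\in(1,2)$ or $\alpha=1$, $\mu_1<\infty$.} The sample mean now converges.

\begin{theo}\label{t3}
If $X$ is of Pareto-type with index $\alpha\in(1,2)$, or with index $\alpha=1$ and $\mu_1<\infty$, then, with $(U_\alpha,\Lambda)$ as in~\eqref{UL},
\[
(a)\quad\Big(\frac{N(t)}{a_t}\Big)^2T_{N(t)}\tod\frac{U_\alpha}{\mu_1^2},\qquad\qquad(b)\quad\Big(\frac{t}{a_t}\Big)^2T_{N(t)}\tod\frac{U_\alpha}{\mu_1^2\Lambda^2}.
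\]
\end{theo}

\begin{proof}
The left-hand sides are $\Xb^{\,-2}S_2/a_t^2$ and $(t/N)^2$ times this quantity. Apply Lemma~\ref{sums}$(a)$ and $(b)$.
\end{proof}

\paragraph{Case 4: $\alpha=2$, $\mu_2=\infty$.} Both sums obey a law of large numbers.

\begin{theo}\label{t4}
If $X$ is of Pareto-type with index $2$ and $\mu_2=\infty$, then
\[
(a)\quad\Big(\frac{N(t)}{a'_t}\Big)^2T_{N(t)}\tod\frac{2\Lambda}{\mu_1^2},\qquad\qquad(b)\quad\Big(\frac{t}{a'_t}\Big)^2T_{N(t)}\tod\frac{2}{\mu_1^2\Lambda}.
\]
\end{theo}

\begin{proof}
The left-hand sides are $\Xb^{\,-2}S_2/(a'_t)^2$ and $(t/N)^2$ times this quantity. By Lemma~\ref{sums}$(b)$, we have $\Xb\topr\mu_1$ and $S_2/(a'_t)^2-2N/t\topr0$.
\end{proof}

\paragraph{Case 5: $\alpha\in(2,4)$ or $\alpha=2$, $\mu_2<\infty$.} The last two cases concern the fluctuations of $NT_N=S_2/(N\Xb^2)$. Both use the following identity, valid for real $m$ and $c>0$:
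\begin{equation}\label{id}
\frac tc\Big(NT_N-\frac m{\mu_1^2}\Big)=\frac{t}{N\Xb^2}\left(\frac{S_2-Nm}{c}-\frac{m(\Xb+\mu_1)}{\mu_1^2}\cdot\frac{S_1-N\mu_1}{c}\right).
\end{equation}

\begin{theo}\label{t5}
Let $X$ be of Pareto-type with index $\alpha\in[2,4)$ and $\mu_2<\infty$. There is a stable random variable $W_{\alpha/2}$ with exponent $\alpha/2$, independent of $\Lambda$, for which the following holds.
\begin{itemize}
\item[$(a)$] If $\alpha\in(2,4)$, then
\[
\frac t{a_t^2}\Big(N(t)\,T_{N(t)}-\frac{\mu_2}{\mu_1^2}\Big)\tod\frac1{\mu_1^2}\,\frac{W_{\alpha/2}}{\Lambda^{1-2/\alpha}}.
\]
\item[$(b)$] If $\alpha=2$, then the left-hand side in $(a)$ tends to $-\infty$ in probability, whereas
\[
\frac t{a_t^2}\Big(N(t)\,T_{N(t)}-\frac{\E(X^2\wedge a_t^2)}{\mu_1^2}\Big)\tod\frac{W_1+\log\Lambda}{\mu_1^2}.
\]
\end{itemize}
\end{theo}

\begin{proof}
Put $\gamma:=\alpha/2$ and $c_t:=a_t^2$. Let $\tau(y):=y$ in $(a)$ and $\tau(y):=y\wedge1$ in $(b)$. In both parts the centering is $m_t/\mu_1^2$, where $m_t:=c_t\,\E\tau(X^2/c_t)\leq\mu_2$. We claim that, for real $u$,
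\begin{equation}\label{psi}
t\,\E\big\{1-e^{iuX^2/c_t}+iu\,\tau(X^2/c_t)\big\}\to\psi(u):=\int_0^\infty\big(1-e^{iuy}+iu\,\tau(y)\big)\,\gamma y^{-\gamma-1}\,dy.
\end{equation}
To see this, apply Lemmas~\ref{trunc}$(a)$ and~\ref{tail}$(a)$ to $Z_t=(X/a_t)^4$ and
\[
g(x)=1-e^{iu\sqrt x}+iu(\sqrt x\wedge1).
\]
This is a test function, with $g'(0)=u^2/2$ and a jump of $g'$ at $1$. The substitution $x=y^2$ gives~\eqref{psi} with $y\wedge1$ in place of $\tau(y)$, which is the claim in $(b)$. In $(a)$, add $iu$ times the following relation from Lemma~\ref{tail}$(c)$:
\[
t\,\E(X^2/c_t-1)^+\to\frac1{\gamma-1}=\int_0^\infty(y-1)^+\,\gamma y^{-\gamma-1}\,dy.
\]

For the same $Z_t$ we have $t/c_t^2=H_t(1)/\E(X^4\wedge c_t^2)\to0$, because $\mu_4=\infty$. So $\varepsilon_t:=um_t/c_t$ satisfies $\varepsilon_t^2=o(1/t)$, and~\eqref{psi} gives
\[
\E\,e^{iu(X^2-m_t)/c_t}=e^{-i\varepsilon_t}\Big(1+i\varepsilon_t-\frac{\psi(u)+o(1)}t\Big)=1-\frac{\psi(u)+o(1)}t.
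\]
By Lemma~\ref{index}, for real $u$ and $v$,
\begin{equation}\label{cf}
\E\exp\Big(iu\,\frac{S_2-Nm_t}{c_t}+iv\,\frac Nt\Big)\to\E\,e^{-\Lambda\psi(u)+iv\Lambda}.
\end{equation}
Since $\psi$ is continuous, the special case $N=\lfloor t\rfloor$ shows that $e^{-\psi}$ is the characteristic function of a random variable $W_\gamma$, which we take independent of $\Lambda$. It is nondegenerate, as $\operatorname{Re}\psi(u)>0$ for $u\neq0$. Rescaling $y$ in~\eqref{psi} gives, for $\lambda>0$,
\[
\lambda\psi(u)=\psi(\lambda^{1/\gamma}u)\quad\text{in }(a),\qquad\lambda\psi(u)=\psi(\lambda u)-iu\lambda\log\lambda\quad\text{in }(b).
\]
The second formula uses $\int_0^\infty(y\wedge\lambda-y\wedge1)\,y^{-2}\,dy=\log\lambda$. Thus $W_\gamma$ is stable with exponent $\gamma$. Moreover, \eqref{cf} says that $(S_2-Nm_t)/c_t$ converges in distribution, jointly with $N/t$, to $\Lambda^{1/\gamma}W_\gamma$ in $(a)$ and to $\Lambda(W_1+\log\Lambda)$ in $(b)$.

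Next, $(S_1-N\mu_1)/c_t\topr0$ by Lemma~\ref{sums}$(c)$, since $\sqrt t/c_t\to0$. Both limit laws now follow from~\eqref{id} with $m=m_t$ and $c=c_t$.

Finally, in $(b)$ Fatou's lemma gives
\[
\frac t{c_t}(\mu_2-m_t)=\int_1^\infty t\,\PP[X^2>c_ty]\,dy\to\infty,
\]
because the integrand tends to $1/y$. Centering by $\mu_2/\mu_1^2$ therefore leads to $-\infty$.
\end{proof}

In~\cite{LT}, the factor $t/c_t$ is written in the equivalent form $t^{1-2/\alpha}/\ell^*(t)$, with $\ell^*(t)\sim c_tt^{-2/\alpha}$ slowly varying. The slow variation was not needed above, but it is immediate. Indeed, $\lambda t\,\PP[X^2>xc_t]\to\lambda x^{-\gamma}$ and $\lambda t\,\PP[X^2>c_{\lambda t}]\to1$, so $c_{\lambda t}/c_t\to\lambda^{2/\alpha}$ by monotonicity of the tail. An example falling under $(b)$ is $1-F(x)\sim(x\log x)^{-2}$.

\paragraph{Case 6: $\mu_4<\infty$.} No regularity of the tail is required here.

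\begin{theo}\label{t6}
If $\mu_4<\infty$, then
\[
\sqrt t\Big(N(t)\,T_{N(t)}-\frac{\mu_2}{\mu_1^2}\Big)\tod\frac{\mathrm N(0,\sigma_*^2)}{\sqrt\Lambda},\qquad
\sigma_*^2:=\frac{\mu_4}{\mu_1^4}-\frac{\mu_2^2}{\mu_1^4}+\frac{4\mu_2^3}{\mu_1^6}-\frac{4\mu_2\mu_3}{\mu_1^5},
\]
where the normal variable is independent of $\Lambda$.
\end{theo}

\begin{proof}
Take $m=\mu_2$ and $c=\sqrt t$ in~\eqref{id}. By Lemma~\ref{sums}, $\Xb\topr\mu_1$ and $(S_1-N\mu_1)/\sqrt t$ converges in distribution. So, up to a term tending to $0$ in probability, the bracket on the right of~\eqref{id} equals $t^{-1/2}\sum_{i=1}^Nh(X_i)$, where
\[
h(x):=x^2-\mu_2-\frac{2\mu_2}{\mu_1}(x-\mu_1).
\]
We have $\E h(X)=0$ and $\E h(X)^2=\mu_4-\mu_2^2-4\mu_2\mu_3/\mu_1+4\mu_2^3/\mu_1^2=\mu_1^4\sigma_*^2$. Lemma~\ref{sums}$(c)$ gives the result.
\end{proof}

\section{Applications to Risk Measures}\label{appl}

The sample coefficient of variation and the sample dispersion are
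\[
\widehat{\mathrm{CoVar}(X)}=\sqrt{NT_N-1},\qquad\widehat{\mathrm D(X)}=\Xb\,(NT_N-1).
\]
Their limit laws are derived in~\cite[Section 4]{LT}. We revisit only Case 5, where our hypothesis is weaker and the conclusion differs at the endpoint. With $\sigma^2:=\mu_2-\mu_1^2>0$ and $\Delta:=NT_N-\mu_2/\mu_1^2$, we have
\[
\widehat{\mathrm{CoVar}(X)}-\frac\sigma{\mu_1}=\frac{\Delta}{\widehat{\mathrm{CoVar}(X)}+\sigma/\mu_1},\qquad
\widehat{\mathrm D(X)}-\frac{\sigma^2}{\mu_1}=\Xb\,\Delta+\frac{\sigma^2}{\mu_1^2}(\Xb-\mu_1).
\]
Here $\Delta\topr0$ by Lemma~\ref{sums}$(b)$, and $(t/a_t^2)(\Xb-\mu_1)\topr0$ by the proof of Theorem~\ref{t5}. So for $X$ of Pareto-type with index $\alpha\in(2,4)$, assumption~\eqref{avg} is enough to give
\[
\frac t{a_t^2}\Big(\widehat{\mathrm{CoVar}(X)}-\frac\sigma{\mu_1}\Big)\tod\frac{W_{\alpha/2}}{2\mu_1\sigma\Lambda^{1-2/\alpha}},\qquad
\frac t{a_t^2}\Big(\widehat{\mathrm D(X)}-\frac{\sigma^2}{\mu_1}\Big)\tod\frac{W_{\alpha/2}}{\mu_1\Lambda^{1-2/\alpha}}.
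\]
For $\alpha=2$ and $\mu_2<\infty$, both left-hand sides tend to $-\infty$ in probability.

\section{Conclusion}\label{concl}

For an independent counting process that $\mathcal D$-averages in time, each of the six limit laws for $T_{N(t)}$ reduces to the asymptotics of expectations involving a single observation. For Pareto-type variables with $\alpha\in(0,4)$, these are read off from the truncated means of $X$, $X^2$ and $X^4$. When $\mu_4<\infty$, a Taylor expansion suffices. The term $s\Lambda$ missing from two transforms in~\cite{LT} corresponds to the atom at zero in Lemma~\ref{trunc}$(b)$, which pointwise convergence of the rescaled tails does not detect. The case $\alpha=4$, $\mu_4=\infty$ lies outside the six theorems and is not treated here; for non-random sample size it is covered by~\cite[Theorem 4(v)]{O}.

\begin{thebibliography}{12}

\bibitem{ALT} H.~Albrecher, S.A.~Ladoucette and J.L.~Teugels. Asymptotics of the sample coefficient of variation and the sample dispersion. \emph{J. Statist. Plann. Inference} 140 (2010), 358--368.

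\bibitem{AT} H.~Albrecher and J.L.~Teugels. Asymptotic analysis of measures of variation. Technical Report 2004-042, EURANDOM, Eindhoven, 2004.

\bibitem{B} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, New York, 1968.

\bibitem{F} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications, Vol.~II}. Second edition. Wiley, New York, 1971.

\bibitem{GF} B.V.~Gnedenko and H.~Fahim. On a transfer theorem. \emph{Dokl. Akad. Nauk SSSR} 187 (1969), 15--17.

\bibitem{K} P.~Kern. A general multiparameter version of Gnedenko's transfer theorem. arXiv:1211.0853, 2012.

\bibitem{LT} S.A.~Ladoucette and J.L.~Teugels. Asymptotic analysis for the ratio of the random sum of squares to the square of the random sum with applications to risk measures. arXiv:math/0511082, 2005. Journal version, under a modified title: \emph{Publ. Inst. Math. (N.S.)} 80(94) (2006), 219--240.

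\bibitem{LWZ} R.~LePage, M.~Woodroofe and J.~Zinn. Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9 (1981), 624--632.

\bibitem{LMRS} B.F.~Logan, C.L.~Mallows, S.O.~Rice and L.A.~Shepp. Limit distributions of self-normalized sums. \emph{Ann. Probab.} 1 (1973), 788--809.

\bibitem{O} E.~Omey. Domains of attraction of the random vector $(X,X^2)$ and applications. arXiv:0712.3440, 2007.

\bibitem{OV} E.~Omey and S.~Van Gulck. Domains of attraction of the real random vector $(X,X^2)$ and applications. \emph{Publ. Inst. Math. (N.S.)} 86(100) (2009), 41--53.

\bibitem{RG} S.~Resnick and P.~Greenwood. A bivariate stable characterization and domains of attraction. \emph{J. Multivariate Anal.} 9 (1979), 206--221.

\end{thebibliography}
\end{document}
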